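# An Eckart–Young Theorem for Gaussian Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a random tensor can $k$ rank-one terms explain? Let $f$ be a complex Gaussian symmetric $d$-tensor in $n$ variables, with $d\ge3$ fixed. We prove that, for every $k=o(n^{d-1})$, the best rank-$k$ approximation removes $(1+o(1))k$ times as much squared norm as the best rank-one approximation, and that the greedy algorithm is asymptotically optimal. No bound on the coefficients and no incoherence is assumed. The upper bound comes from counting polynomials on the space of tensors with Demailly's holomorphic Morse inequality. For real tensors the method loses a factor of two. This still determines their approximate rank in every $L_r$-norm, $2\le r<\infty$, up to constants independent of $n$ and $d$, and so answers a question of Ergür, Rebollo Bueno and Valettas.

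## 1. Introduction

Low-rank tensor approximation is used to fit latent variable models, to compress data and to quantify entanglement. For matrices it is governed by the Eckart–Young theorem: a best rank-$k$ approximation is obtained by removing a best rank-one approximation $k$ times. For tensors this fails, even generically [VNVM, DOT]. A best approximation may not exist, because rank-one terms can grow without bound while nearly cancelling [dSL]. We show that for random tensors the theorem is nevertheless asymptotically true.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let $P_{n,d}$ be the space of symmetric $d$-tensors on $\mathbb K^n$, of dimension $N=\binom{n+d-1}{d}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its Hilbert–Schmidt inner product and norm, and $q_v=v^{\otimes d}$.

**Definition 1.1 (Approximate rank [ERV]).** The rank $\mathrm{srank}(g)$ is the least number of terms in an expression $g=\sum c_iq_{v_i}$ over $\mathbb K$. For a norm $\|\cdot\|'$, the approximate rank $\mathrm{srank}_{\|\cdot\|',\varepsilon}(f)$ is the least rank of a tensor $g$ with $\|f-g\|'\le\varepsilon$.

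**Definition 1.2 (Captured energy).**
$$\mathcal E_k(f)=\sup\{|\langle f,g\rangle|^2:\ \|g\|=1,\ \mathrm{srank}(g)\le k\}.$$

The squared distance from $f$ to the tensors of rank at most $k$ is $\|f\|^2-\mathcal E_k(f)$. Matrices satisfy $\mathcal E_k\le k\mathcal E_1$. Tensors need not: the normalized cubic $x_1^2x_2$ has $\mathcal E_1=4/9$ and $\mathcal E_2=1$.

A *Gaussian tensor* has independent standard $\mathbb K$-Gaussian coordinates in an orthonormal basis of $P_{n,d}$. Ergür, Rebollo Bueno and Valettas [ERV, §3.3] asked for upper and lower bounds on its approximate rank. The answer involves a constant $u_d$, the squared ground-state energy of the spherical pure $d$-spin model. One has $u_3\approx2.746$ and $u_d\sim\log d$.

Our main results are Theorems 3.2 and 4.2. Put $x_k=ku_dn/N$. For a complex Gaussian tensor they give, with high probability and uniformly for bounded $x_k$,
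$$(1-o(1))\,\frac{x_k}{1+x_k}\ \le\ \frac{\mathcal E_k(f)}{\|f\|^2}\ \le\ (1+o(1))\,x_k. \tag{1}$$
The gre'edy algorithm achieves the lower bound. In particular,
$$\mathcal E_k(f)=(1+o(1))\,k\,\mathcal E_1(f)=(u_d+o(1))\,kn\qquad\text{for all }k=o(n^{d-1}).$$
This range contains every rank of smaller order than the generic rank.

Theorem 5.1 treats real tensors. Their approximate rank in $L_r$ has order $N/(n\log d)$, while their exact rank has order $N/n$ [AH, BT].

Section 2 collects the notions we need. Section 3 proves the upper bound in (1), and Section 4 the lower bound. Section 5 applies both to real tensors.

## 2. Mathematical Concepts

### 2.1. Basic terminology

Throughout, $d\ge3$ is fixed, $n\to\infty$, and $\beta=\dim_{\mathbb R}\mathbb K$. Constants $c,C>0$ may depend on fixed parameters, but not on $n$. "With high probability" means with probability tending to one. For random quantities, $o(\cdot)$ refers to convergence in probability.

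Put $f(v)=\langle f,q_v\rangle$. The norm $\|f\|_r$ is the $L_r$-norm for the uniform probability measure on the unit sphere, so $\mathcal E_1(f)=\|f\|_\infty^2$. By the usual net argument, a centered Gaussian element $p$ of $P_{n,d}$ with $\mathbb E|p(v)|^2\le b^2$ on the sphere satisfies
$$\|p\|_\infty\le Cb\sqrt n\quad\text{with high probability.}\tag{2}$$

Let $\mathcal V=\{cq_v:|c|=|v|=1\}$ be the manifold of unit rank-one tensors. It has real dimension $\beta n-1$. In the Hilbert–Schmidt metric its volume is $(2\pi ed/\beta n)^{\beta n/2}e^{o(n)}$.

For $y,y'\in\mathcal V$ write
$$\langle y,y'\rangle=\omega\rho^d,\qquad |\omega|=1,\quad 0\le\rho\le1.$$
If $y,y'$ are independent and uniform, then $\omega$ is a uniform unit scalar, independent of $\rho$, and $\rho^2\sim\mathrm{Beta}(\beta/2,\beta(n-1)/2)$. In that case
$$M_l:=\mathbb E\rho^{2l}=\prod_{j=0}^{l-1}\frac{\beta+2j}{\beta n+2j}.$$

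### 2.2. Coordinates at a rank-one tensor

Let $T_v$ be the $n$-dimensional tangent space at $q_v$ to the cone of rank-one tensors. For $y=cq_v\in\mathcal V$ and $z\in v^\perp\cong\mathbb K^{n-1}$, expand
$$\langle f,cq_{v+z}\rangle=\xi+\sqrt d\,\langle\zeta,z\rangle+\tfrac d2\,\bar z^{\mathsf T}W\bar z+O(|z|^3),\tag{3}$$
with $W$ symmetric. Then $(\xi,\zeta)$ are orthonormal coordinates of the projection of $f$ on $T_v$. The matrix $W$ depends linearly on the projection $\nu$ of $f$ on $T_v^\perp$.

Let $A=A(\nu)$ be the operator $z\mapsto W\bar z$. We regard it as a symmetric operator on $\mathbb R^{\beta(n-1)}$. Over $\mathbb C$ its eigenvalues are $\pm s_i$, where the $s_i$ are the singular values of $W$.

For a Gaussian tensor, $\xi,\zeta,\nu$ are independent, and $W$ is $\sqrt{2(d-1)/d}$ times a Gaussian element of $P_{n-1,2}$. Put $u_\infty=4(d-1)/d$, and let $\mathrm{sc}$ be the semicircle law on $[-\sqrt{u_\infty},\sqrt{u_\infty}]$.

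**Fact 2.1.** We have $\|A\|_{\rm op}^2/n\to u_\infty$ in probability. For each $\delta>0$, the empirical spectral measure of $A/\sqrt n$ is within bounded-Lipschitz distance $\delta$ of $\mathrm{sc}$ with probability at least $1-Ce^{-cn^2}$.

This is classical [AGZ, Fo]. Over $\mathbb R$ the matrix $W$ is a GOE matrix. Over $\mathbb C$ its singular values are distributed as those of a real Gaussian $(n-1)\times n$ matrix. The probability bound is Gaussian concentration.

### 2.3. The ground-state constant

For $u\ge u_\infty$ define
$$\Theta(u)=1+\log d-u+2\int\log(\sqrt u-t)\,d\,\mathrm{sc}(t).$$
Put $m=d-1$ and $u_*=\dfrac{2m\log m}{m-1}$.

**Lemma 2.2.** *The function $\Theta$ is strictly decreasing. It has a unique zero $u_d$, and $u_\infty<u_d<u_*$. As $d\to\infty$, $u_d=\log d+\log\log d+1+o(1)$.*

*Proof.* Write $u=\frac m{m+1}\frac{(w+1)^2}{w}$ with $w\ge1$. The formula for the logarithmic potential of the semicircle law gives
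$$\Theta=1+\log(mw)+\frac1w-u.$$
The derivative in $w$ is $\frac{w-1}{w^2}\big(1-\frac{m(w+1)}{m+1}\big)$, which is negative for $w>1$.

At $w=1$ the value is $\log m-2\frac{m-1}{m+1}>0$. The same inequality gives $u_*>u_\infty$. At $u=u_*$, substituting $\log m=\frac{m-1}{2m}u$ gives $\Theta=\log w-\frac12(w-1/w)<0$. The asymptotic formula follows from the displayed expression. ∎

### 2.4. Harmonic tensors and two kernels

Over $\mathbb C$ let $\Pi$ be the identity. Over $\mathbb R$ let $\Pi$ be the projection onto harmonic forms along $|v|^2P_{n,d-2}$. It is orthogonal for both the Hilbert–Schmidt and the $L_2$ inner products. Put
$$\lambda_l=M_{l+d}\quad(\mathbb K=\mathbb C),\qquad \lambda_l=M_{l+d}\prod_{j=1}^d\frac{2l+j}{2l+2j-1}\quad(\mathbb K=\mathbb R).$$

**Lemma 2.3.** *Let $\mu$ be a finite positive measure on $\mathcal V$, and let $h=\int y\,d\mu$. For every integer $l\ge0$,*
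$$\iint\rho^{2l}\,d\mu\,d\mu\ge M_l\,\mu(\mathcal V)^2,\qquad \iint\rho^{2l}\langle y,y'\rangle\,d\mu\,d\mu\ge\frac{\lambda_l}{\lambda_0}\|\Pi h\|^2.$$

*Proof.* Both kernels are positive semidefinite, being products of Gram kernels. They remain so when the contribution of an eigenspace is subtracted. Constants are eigenfunctions of the first kernel, with eigenvalue $M_l$.

The functions $y\mapsto\langle y,p\rangle$ with $p=\Pi p$ are eigenfunctions of the second kernel, with eigenvalue $\lambda_l$. Over $\mathbb C$ this follows by averaging over the stabilizer of a point. Over $\mathbb R$ it follows by polar integration from
$$\mathbb E\,p(Z)\langle Z,v\rangle^{2l+d}=\frac{(2l+d)!}{(2l)!}\,(2l-1)!!\;p(v),$$
which is Gaussian integration by parts for harmonic $p$ and a standard Gaussian vector $Z$. By the case $l=0$, the reproducing kernel of this space of functions is $\langle\Pi y,\Pi y'\rangle/\lambda_0$. ∎

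The case $l=0$ also shows that $\|p\|_2^2=\lambda_0\|p\|^2$ when $p=\Pi p$. Moreover $N\lambda_0=1+O(1/n)$, and for $y\in\mathcal V$ we have $\|y-\Pi y\|^2=1-\lambda_0\operatorname{rank}\Pi=O(1/n)$. Thus a Gaussian tensor satisfies
$$\|f-\Pi f\|_\infty=o(\sqrt n),\qquad\|f-\Pi f\|_r=o(1)\quad(r<\infty).\tag{4}$$

## 3. Approximate Rank Estimate via Holomorphic Morse Inequalities

In this section $\mathbb K=\mathbb C$. We write $\det_+B$ for the determinant of $B$ if $B$ is positive definite, and for $0$ otherwise. The first theorem controls all ranks at once by a computation at a single rank-one tensor.

**Theorem 3.1.** *Let $f$ be a complex Gaussian tensor, $n\ge2$ and $0<\tau<1$. Then*
$$\mathbb P\big(\exists k:\ \mathcal E_k(f)>k\tau\|f\|^2\big)\le\frac{d^{\,n-1}}{(n-1)!}\;\mathbb E\Big[\det{}_+(|\xi|-A)\;;\ |\xi|^2\ge\tau(|\xi|^2+\|\nu\|^2)\Big].$$

The right side is the Kac–Rice expression for the expected number of local maxima of $|f(v)|^2$, on projective space, above $\tau\|f\|^2$. For $k=1$ the inequality is Markov's. The theorem says that including every other $k$ costs nothing.

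**Theorem 3.2.** *For every $u>u_d$, a complex Gaussian tensor satisfies*
$$\mathcal E_k(f)\le\frac{kun}{N}\|f\|^2\qquad\text{for all }k\ge1,$$
*with probability at least $1-Ce^{-cn}$.*

The proof never parametrizes tensors of rank $k$. It uses the degree of a polynomial along a direction, which is subadditive however much the summands cancel.

### 3.1. Polynomials of low degree along rank-one directions

Let $\mathcal S_s$ be the space of homogeneous holomorphic polynomials of degree $s$ *on* $P_{n,d}$, and let $D_s=\binom{N+s-1}{s}$ be its dimension. With $\partial_g$ denoting the derivative in direction $g$, define
$$\mathcal P_{s,t}=\{F\in\mathcal S_s:\ \partial_{q_v}^{\,t}F=0\ \text{ for all }v\in\mathbb C^n\}.$$
Suppose $\tau$ is rational. In the next two lemmas $n$ is fixed, and $s,t\to\infty$ with $t/s=\tau$.

**Lemma 3.3.**
$$\mathbb P\big(\exists k:\ \mathcal E_k(f)>k\tau\|f\|^2\big)\le\liminf_{s\to\infty}\frac{\operatorname{codim}\mathcal P_{s,t}}{D_s}.$$

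*Proof.* By homogeneity we may take $f$ uniform on the unit sphere of $P_{n,d}$. Give $\mathcal S_s$ the corresponding $L_2$ inner product. The monomials $(D_s\binom s\alpha)^{1/2}f^\alpha$, in any orthonormal coordinates, form an orthonormal basis.

For an orthonormal basis $(F_i)$ of $\mathcal P_{s,t}$, put $B_s(f)=D_s^{-1}\sum_i|F_i(f)|^2$. This function increases with the subspace, and equals $1$ for the whole of $\mathcal S_s$. Hence
$$0\le B_s\le1,\qquad \mathbb E(1-B_s)=\operatorname{codim}\mathcal P_{s,t}/D_s.$$

Suppose $|\langle f,g\rangle|^2>k\tau$ for a unit tensor $g=\sum_{i\le k}c_iq_{v_i}$. In the expansion of $(\sum c_i\partial_{q_{v_i}})^{kt}$, every term has an exponent at least $t$. So $\partial_g^{kt}$ annihilates $\mathcal P_{s,t}$.

Take $g$ as the first coordinate vector. Then $\mathcal P_{s,t}$ lies in the span of the monomials with $\alpha_1<kt$, and therefore
$$B_s(f)\le\mathbb P\big(\mathrm{Bin}(s,|\langle f,g\rangle|^2)<k\tau s\big)\longrightarrow0.$$
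Fatou's lemma applied to $1-B_s$ completes the proof. ∎

### 3.2. Bound on the codimension

We use the following theorem [De].

**Fact 3.4 (Demailly).** Let $L$ be a holomorphic line bundle with a smooth Hermitian metric on a compact complex manifold $Y$ of dimension $D$. Let $\Omega$ be its first Chern form, and let $Y_+$ be the set where $\Omega$ is positive definite. Then, as $j\to\infty$,
$$\dim H^0(Y,L^{\otimes j})\le\frac{j^D}{D!}\int_{Y_+}\Omega^D+o(j^D).$$

**Lemma 3.5.** *The quantity $\limsup_s\operatorname{codim}\mathcal P_{s,t}/D_s$ is at most the right side of Theorem 3.1.*

*Proof.* *Step 1: From conditions to sections.* Let $\mathcal N$ be the holomorphic vector bundle on $\mathbb P^{n-1}$ with fibres $P_{n,d}/T_v$. Consider the filtration
$$\mathcal P_{s,t}\subset\mathcal P_{s,t+1}\subset\dots\subset\mathcal P_{s,s+1}=\mathcal S_s.$$
Let $F\in\mathcal P_{s,i+1}$. Differentiating the identity $\partial_{q_v}^{i+1}F=0$ with respect to $v$ gives $\partial_w\partial_{q_v}^iF=0$ for all $w\in T_v$. Thus $\partial_{q_v}^iF$ is a form of degree $s-i$ on $P_{n,d}/T_v$. It is homogeneous of degree $di$ in $v$. We obtain an injection
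$$\mathcal P_{s,i+1}/\mathcal P_{s,i}\hookrightarrow H^0\big(\mathbb P^{n-1},\mathcal O(di)\otimes\mathrm{Sym}^{s-i}\mathcal N^*\big).$$

Let $\pi:Y\to\mathbb P^{n-1}$ be the bundle of lines in $\mathcal O(-d)\oplus\mathcal N$. Its dimension is $N-1$. Since $\pi_*\mathcal O_Y(j)=\mathrm{Sym}^j(\mathcal O(d)\oplus\mathcal N^*)$, summing over $t\le i\le s$ gives
$$\operatorname{codim}\mathcal P_{s,t}\le\dim H^0\big(Y,\pi^*\mathcal O(dt)\otimes\mathcal O_Y(s-t)\big).$$
As $D_s\sim s^{N-1}/(N-1)!$, Fact 3.4 bounds the upper limit in the lemma by $\int_{Y_+}\Omega^{N-1}$, where
$$\Omega=\tau d\,\pi^*c_1(\mathcal O(1))+(1-\tau)\,c_1(\mathcal O_Y(1)).$$

*Step 2: The curvature.* Use the Fubini–Study metric on $\mathcal O(1)$, the quotient metric on $\mathcal N$, and the orthogonal sum metric on $\mathcal O(-d)\oplus\mathcal N$. By unitary invariance it suffices to compute over one unit vector $v$.

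Trivialize the sum near $v$ by sending $(a,\nu)\in\mathbb C\oplus T_v^\perp$ to $(aq_{v+z},\ \nu\bmod T_{v+z})$. The vectors $q_{v+z}$ and $d^{-1/2}\partial_{z_j}q_{v+z}$ form a basis of $T_{v+z}$, orthonormal at $z=0$. By (3), the projection of $\nu$ on $T_{v+z}$ has squared norm $d|Az|^2+O(|z|^3)$. The metric is therefore
$$\|(a,\nu)\|_z^2=|a|^2+\|\nu\|^2+d\big(|a|^2|z|^2-|Az|^2\big)+O(|z|^3).$$

The form $\Omega$ is $\frac i{2\pi}\partial\bar\partial$ of
$$\tau d\log(1+|z|^2)+(1-\tau)\log\|(a,\nu)\|_z^2.$$
This potential has no term linear in $z$, so $\Omega$ is block diagonal at $z=0$. Its fibre block is $1-\tau$ times the Fubini–Study form of $\mathbb P^{N-n}$. At a unit vector $(a,\nu)$, its base block is the Hermitian form
$$d\big(b^2|z|^2-|A(\nu')z|^2\big),\qquad \nu'=\sqrt{1-\tau}\,\nu,\quad b=(1-\|\nu'\|^2)^{1/2}.$$
This form is positive exactly when $b-A(\nu')$ is, and its determinant is $d^{n-1}\det(b-A(\nu'))$.

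*Step 3: The integral.* Both projective spaces have Fubini–Study volume one. Hence
$$\int_{Y_+}\Omega^{N-1}=\binom{N-1}{n-1}d^{n-1}(1-\tau)^{N-n}\,\mathbb E\det{}_+\big(b-A(\nu')\big),$$
where $(a,\nu)$ is uniform on the unit sphere of $\mathbb C\oplus T_v^\perp$.

The component $\nu$ is then uniform in the unit ball of $\mathbb C^{N-n}$, and $(1-\tau)^{N-n}$ is the Jacobian of $\nu\mapsto\nu'$. So the integral equals
$$\binom{N-1}{n-1}d^{n-1}\,\mathbb E\big[\det{}_+(|a|-A(\nu))\,;\ |a|^2\ge\tau\big].$$
The determinant is homogeneous of degree $2(n-1)$. For Gaussian $(\xi,\nu)$, the radius is independent of the direction, and $\mathbb E(|\xi|^2+\|\nu\|^2)^{n-1}=(N-1)!/(N-n)!$. This gives the stated expression. ∎

*Proof of Theorem 3.1.* For rational $\tau$, combine Lemmas 3.3 and 3.5. For other $\tau$, let rationals decrease to $\tau$. ∎

*Proof of Theorem 3.2.* Take $\tau=un/N$, and fix $u_1\in(u_d,u)$ and $\delta>0$. Let $\mathcal B$ be the event that $\|\nu\|^2<u_1N/u$ or that the spectral conclusion of Fact 2.1 fails. It is independent of $\xi$ and has probability at most $Ce^{-cn^2}$.

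We have $\det_+(|\xi|-A)\le|\xi|^{2n-2}$ and $\mathbb E|\xi|^{2n-2}=(n-1)!$. So $\mathcal B$ contributes at most $Cd^ne^{-cn^2}$ to the bound of Theorem 3.1.

Outside $\mathcal B$, only values $|\xi|^2=xn$ with $x\ge u_1$ contribute. The functions $t\mapsto\log(1-\min(t^2,u_\infty)/x)$ are uniformly bounded and uniformly Lipschitz for these $x$. Therefore
$$\det{}_+(|\xi|-A)\le n^{n-1}\exp\Big\{(n-1)\Big(\int\log(x-t^2)\,d\,\mathrm{sc}(t)+C\delta\Big)\Big\},$$
with $C$ independent of $\delta$. Since $|\xi|^2$ is a standard exponential variable, Stirling's formula bounds this contribution by
$$e^{(C\delta+o(1))n}\int_{u_1}^\infty e^{(n-1)\Theta(x)}\,dx.$$
The function $\Theta$ is decreasing, $e^\Theta$ is integrable, and $\Theta(u_1)<0$. The result follows for small $\delta$. ∎

### 3.3. Comparison with earlier results

Sharp results on this problem have concerned $k=1$. The real limit $\mathcal E_1/n\to u_d$ is in [ABC, Su]. Complex analogues are studied in [DM, Sa], and bounds valid for all $n,d$ are in [KT].

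For larger $k$, tube and covering estimates for algebraic sets [BL, ZK] bound $\mathcal E_k$ by $kn$ times a non-optimal constant or a logarithmic factor. We know of no earlier sharp constant for growing $k$.

Each ingredient of our proof has a history. That high-order vanishing on a variety forces vanishing on its secant varieties is the principle of prolongation [SS]. The function $B_s$ is a partial Bergman function, whose decay near the vanishing locus is well known [RS]. Critical points of random holomorphic sections were counted by Kac–Rice methods in [DSZ]. The contribution here is to combine these ideas so that the rank-one count controls every secant variety.

## 4. Approximate Rank Estimate via Energy Increment

The lower bound rests on a structural statement, valid over both fields. A Gaussian tensor is nearly proportional to an average of rank-one tensors at which it is almost maximal.

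**Theorem 4.1.** *Let $u_\infty<u<u_d$, and let $f$ be a real or complex Gaussian tensor. There is a probability measure $\bar\mu$ on $\mathcal V$, depending on $f$, whose barycenter $\bar h$ satisfies*
$$\Big\|\Pi f-\frac N{\sqrt{un}}\,\Pi\bar h\Big\|=o(\sqrt N).$$
*Moreover $\iint\rho\,d\bar\mu\,d\bar\mu=o(1)$.*

We apply it to the energy increment method of [ERV], with exact search.

**Algorithm 1 (Energy increment).**

1. Input $f$ and $k$. Set $f_0=f$.
2. For $j=1,\dots,k$, choose a unit vector $v_j$ maximizing $|f_{j-1}(v)|$. Let $f_j$ be the component of $f$ orthogonal to $q_{v_1},\dots,q_{v_j}$.
3. Output $f-f_k$, which has rank at most $k$.

**Theorem 4.2.** *Fix $\eta\in(0,1)$ and $X>0$, and let $f$ be a complex Gaussian tensor. With high probability, Algorithm 1 satisfies*
$$\|f_k\|^2\le\frac{\|f\|^2}{1+(1-\eta)x_k}\qquad\text{for all $k$ with }x_k=\frac{ku_dn}{N}\le X.$$

Together with Theorem 3.2, this proves (1). In terms of approximate rank it reads as follows.

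**Corollary 4.3.** *For $0<\varepsilon<1$, a complex Gaussian tensor satisfies*
$$1-\varepsilon^2-o(1)\le\frac{u_dn}{N}\,\mathrm{srank}_{\|\cdot\|,\,\varepsilon\|f\|}(f)\le\frac{1-\varepsilon^2}{\varepsilon^2}+o(1).$$

### 4.1. A measure on local maxima

Consider $H(y)=\operatorname{Re}\langle f,y\rangle$ on $\mathcal V$. A point $y$ is critical with value $a$ exactly when $(\xi,\zeta)=(a,0)$. For $a>0$, expansion (3) then gives
$$|\det\nabla^2H(y)|=a^{\beta-1}|\det(a-A)|.$$

We use the weighted Kac–Rice formula [AW, Ch. 6] for single points and for pairs. On a region where the gradients have a joint density $p$, and for a nonnegative weight $\Phi$ supported on nondegenerate critical points, it states that
$$\mathbb E\sum_{y_1,\dots,y_j\text{ critical}}\Phi=\int p(0)\ \mathbb E\Big[\Phi\prod_i|\det\nabla^2H(y_i)|\ \Big|\ \nabla H(y_i)=0\ \forall i\Big]\,dy_1\cdots dy_j.$$

Put $I=[\sqrt{un},\sqrt{un+1}]$ and
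$$Z_0=\operatorname{vol}(\mathcal V)\Big(\frac\beta{2\pi}\Big)^{(\beta n-1)/2}\mathbb P(\operatorname{Re}\xi\in I)=\Big(\frac{ed}n\Big)^{\beta n/2}e^{-\beta un/2+o(n)}.$$
Fix $u'\in(u_\infty,u)$ and a large constant $C_0$. Call a critical point $y$ a *peak* if $H(y)\in I$ and
$$\|A\|_{\rm op}\le\sqrt{u'n},\qquad Z_0|\det\nabla^2H(y)|\ge e^{n\Theta(u)/4},\qquad\|f\|_\infty\le C_0\sqrt n.\tag{5}$$
Define
$$\mu=\sum_{y\text{ peak}}\frac{\delta_y}{Z_0|\det\nabla^2H(y)|}.$$
These weights cancel the determinants in the Kac–Rice formula.

**Lemma 4.4.** *We have $\mathbb E\mu(\mathcal V)\to1$, and each atom of $\mu$ has mass at most $e^{-cn}$. There is a constant $\rho_1<1$ such that any two distinct peaks have $\rho\le\rho_1$.*

*Proof.* By Kac–Rice, $\mathbb E\mu(\mathcal V)$ is the probability of (5), given that $y$ is critical with value in $I$. Under this conditioning $f=ay+\nu$, where $\nu$ has its unconditional law. Fact 2.1 gives the first condition of (5), and it gives
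$$Z_0|\det\nabla^2H(y)|=e^{\beta n\Theta(u)/2+o(n)}.$$
Since $\Theta(u)>0$, the second condition holds with high probability. The third follows from (2). The bound on atoms is part of (5).

Now let $y=cq_v$ be a peak, and let $z\perp v$ be a unit vector. The function $F(\theta)=|f(v\cos\theta+z\sin\theta)|^2$ is a trigonometric polynomial of degree at most $2d$, bounded by $C_0^2n$. It satisfies
$$F'(0)=0,\qquad F''(0)=-2da\,(a-\operatorname{Re}\langle Az,z\rangle)\le-cn.$$
Bernstein's inequality gives $|F'''|\le Cn$. So $F'$ has no zero in a fixed interval $(0,\theta_1]$.

Every other peak gives a zero of $F'$ at $\theta=\arccos\rho$, for some $z$. The value $\theta=0$ is excluded, since the condition $\xi>0$ determines the phase of $y$. ∎

### 4.2. Bounds on pairs of local maxima

**Lemma 4.5.** *There is a function $R(\omega,\rho)$ such that, for every $\phi(\omega,\rho)\ge0$,*
$$\mathbb E\iint_{y\ne y'}\phi\,d\mu\,d\mu\le\mathbb E[\phi R\,;\ \rho\le\rho_1],$$
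*where on the right $y,y'$ are independent and uniform. It has two properties.*

(a) *$R=\exp(\beta un\rho^d\operatorname{Re}\omega+o(1))$, uniformly when $n\rho^d$ is bounded.*

(b) *$(1-\rho^2)^{\beta n/2}R\le Ce^{-cn\rho^2}$ for $\rho\le\rho_1$.*

*Proof.* Consider the joint density of the coordinates $(\xi,\zeta)$ at $y$ and at $y'$, evaluated at $(a,0)$ and $(b,0)$. Divide it by the product of the two marginal densities. By Kac–Rice and Lemma 4.4, we may take for $R$ the supremum of this ratio over $a,b\in I$.

By invariance we may assume $y=q_v$ and $y'=\bar\omega q_w$, with $v,w$ real and $\langle v,w\rangle=\rho$. The derivatives orthogonal to the plane of $v,w$ form $n-2$ independent pairs, each with correlation $\rho^{d-1}$. They are independent of the remaining four variables.

Those four variables are the values and derivatives, at two points, of the process on the circle with covariance $\cos^d(\theta-\theta')$. Let $\Delta(\rho)$ be the determinant of their correlation matrix. It is continuous, and $\Delta(0)=1$. It is positive on $[0,1)$, because a binary form of degree at least three has arbitrary values and derivatives at two distinct points.

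Split the process into its even and odd parts about the midpoint. Given that both derivatives vanish, the variables $(f(v)\pm f(w))/\sqrt2$ are independent and centered, with variances
$$\sigma_\pm^2=1\pm\rho^d-\frac{d\rho^{2d-2}(1-\rho^2)}{1\mp\rho^d\pm(d-1)\rho^{d-2}(1-\rho^2)}.$$
The density ratio is therefore
$$\Big[\Delta(\rho)(1-\rho^{2d-2})^{n-2}\Big]^{-\beta/2}\exp\Big\{\frac\beta2\Big(a^2+b^2-\frac{|a+\bar\omega b|^2}{2\sigma_+^2}-\frac{|a-\bar\omega b|^2}{2\sigma_-^2}\Big)\Big\}.\tag{6}$$
Since $\sigma_\pm^{-2}=1\mp\rho^d+O(\rho^{2d-2})$ and $d\ge3$, property (a) follows.

For (b), recall $m=d-1$ and put $S=\frac{1-\rho^{2m}}{1-\rho^2}\in[1,m]$. Direct simplification, followed by the arithmetic–geometric mean inequality in each factor of the denominator, gives
$$\Gamma:=1-\sigma_+^{-2}=\frac{\rho^{m-1}(S-1)}{(1+\rho^{m-1})(S+m\rho^{m-1})}\le\frac{S-1}{4\sqrt{mS}}\le\frac{\log S}{2u_*}.$$
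The last step holds because $(S-1)/(\sqrt S\log S)$ increases with $S$.

As $\sigma_-^2\le1$, the inner parenthesis of the exponent in (6) is at most $\Gamma(a^2+b^2)$. Hence
$$(1-\rho^2)^{\beta n/2}R\le C\exp\Big\{-\frac{\beta n}2\Big(1-\frac u{u_*}\Big)\log S\Big\}.$$
Now use $u<u_*$ and $\log S\ge\rho^2/2$. ∎

On $[0,\rho_1]$ the density of $\rho$ is at most $Cn(1-\rho^2)^{\beta n/2}$. So (b) implies
$$(\text{density of }\rho)\cdot R\le Cn\,e^{-cn\rho^2}.\tag{7}$$

### 4.3. The barycenter and the number of steps

We need $\|\Pi\int y\,d\mu\|^2$ to have order $n^{1-d}$. A typical inner product $\langle y,y'\rangle$ has the much larger size $n^{-d/2}$. Lemma 2.3 detects the required cancellation at the scale $\rho\approx n^{-1/d}$, where Lemma 4.5(a) is accurate enough.

*Proof of Theorem 4.1.* Let $h=\int y\,d\mu$. Fix $\delta\in(0,1)$ and set
$$\rho_0=(\delta/n)^{1/d},\qquad l=\lceil\beta n\rho_0^2/2\rceil,\qquad\phi=\frac{\rho^{2l}}{2M_l}\Big|1+\omega\frac{\rho^d}{\rho_0^d}\Big|^2.$$
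Then $l$ has order $n^{1-2/d}$. The formulas for $M_l$ and $\lambda_l$ give
$$\frac{M_{l+d}}{M_l}\sim\frac{\lambda_l}{M_l}\sim\rho_0^{2d},\qquad M_l\ge(c\rho_0^2)^l=e^{-o(n)}.$$

Expand the square in $\phi$, and apply Lemma 2.3 to the three terms. This gives the deterministic inequality
$$\iint\phi\,d\mu\,d\mu\ge(1-o(1))\Big(\mu(\mathcal V)^2+\delta\frac Nn\|\Pi h\|^2\Big).\tag{8}$$

We bound the expectation of the left side in three parts.

* The diagonal contributes $o(1)$, since $\phi\le e^{o(n)}$ and the atoms have mass at most $e^{-cn}$.
* By (7), distinct pairs with $\rho\ge K\rho_0$ contribute at most $n^C\sup_{t\ge K}(Ct^2e^{-ct^2})^l$. This is $o(1)$ for a large fixed $K$.
* For $\rho<K\rho_0$ we use Lemma 4.5(a). Under the weight $\rho^{2l}/M_l$, the variable $\rho^2$ has law $\mathrm{Beta}(l+\beta/2,\beta(n-1)/2)$. So $\rho/\rho_0\to1$ in probability, and bounded convergence applies.

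Since $\mathbb E\operatorname{Re}\omega=0$ and $\mathbb E(\operatorname{Re}\omega)^2=1/\beta$, we conclude from (8) that
$$\limsup_{n\to\infty}\mathbb E\Big[\mu(\mathcal V)^2+\delta\frac Nn\|\Pi h\|^2\Big]\le\mathbb E\big[(1+\operatorname{Re}\omega)e^{\beta u\delta\operatorname{Re}\omega}\big]=1+u\delta+O(\delta^2).$$
Recall that $\mathbb E\mu(\mathcal V)\to1$, and let $\delta\to0$. We obtain
$$\mu(\mathcal V)\to1\ \text{ in }L_2,\qquad\limsup_{n\to\infty}\frac N{un}\,\mathbb E\|\Pi h\|^2\le1.\tag{9}$$

Every peak has $H(y)\in I$. By (4), $\operatorname{Re}\langle\Pi f,\Pi h\rangle=(1+o(1))\sqrt{un}$. Also $\|\Pi f\|^2=(1+o(1))N$. Cauchy–Schwarz now gives $\frac N{un}\|\Pi h\|^2\ge1-o(1)$. In view of (9), this quantity tends to $1$ in probability. Expanding the square yields
$$\Big\|\Pi f-\frac N{\sqrt{un}}\Pi h\Big\|^2=o(N).$$

Take $\bar\mu=\mu/\mu(\mathcal V)$, with an arbitrary choice when $\mu=0$. By (7) and the bound on atoms, the pairs with $\rho$ above any fixed positive number have mass $o(1)$. This gives the last assertion. ∎

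*Proof of Theorem 4.2.* Choose $u\in(u_\infty,u_d)$ with $u>(1-\eta)u_d$. Since $\bar h$ is an average of unit rank-one tensors and $\langle f_j,f\rangle=\|f_j\|^2$, Theorem 4.1 gives, uniformly in $j$,
$$\|f_j\|_\infty\ge|\langle f_j,\bar h\rangle|\ge\frac{\sqrt{un}}N\big(\|f_j\|^2-o(N)\big).$$
Each step of the algorithm satisfies $\|f_{j+1}\|^2\le\|f_j\|^2-\|f_j\|_\infty^2$.

Put $e_j=\|f_j\|^2/\|f\|^2$ and $a=(1-\eta)u_dn/N$. With high probability, $e_{j+1}\le e_j-ae_j^2$ whenever $e_j\ge1/(1+X)$. This implies $1/e_{j+1}\ge1/e_j+a$. Hence $e_k\le1/(1+ka)$ whenever $ka\le X$. ∎

### 4.4. Comparison with earlier results and open questions

The second moment method for critical points is due to Subag [Su]. The function $\Gamma$, the threshold $u_*$ and the inequalities between them appear there in the real case. We included short proofs. What is added here is the control of the barycenter, which permits order $n^{d-1}$ greedy steps. Earlier random matrix analyses of deflation, such as [SGG], concern a fixed number of planted components.

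Algorithm 1 solves a hard optimization problem at each step, and we make no claim about running time. The two sides of (1) also differ when $k$ is proportional to $N/n$.

**Open Problem 4.6.** Determine the limit of $\mathcal E_k(f)/\|f\|^2$ when $kn/N$ tends to a constant in $(0,1)$.

## 5. An Application to Real Tensors

We now take $\mathbb K=\mathbb R$, so that all decompositions are real, as in [ERV]. Let $\gamma_r$ be the $L_r$-norm of a standard real Gaussian variable.

**Theorem 5.1.** *Let $f$ be a real Gaussian tensor, $2\le r<\infty$ and $0<\varepsilon<\gamma_r$. Then*
$$\frac12\Big(\frac{1-\varepsilon/\gamma_r}{1+\varepsilon}\Big)^2-o(1)\ \le\ \frac{u_dn}N\,\mathrm{srank}_{\|\cdot\|_r,\varepsilon}(f)\ \le\ \frac{4r}{\varepsilon^2}+o(1).$$
*For $r=2$ the two bounds improve to $(1-\varepsilon^2)/2$ and $(1-\varepsilon^2)/\varepsilon^2$. For $\varepsilon>\gamma_r$ the approximate rank is zero with high probability.*

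The general estimate of [ERV, Theorem 3.1] gives about $N/\varepsilon^2$ here. It is too large by a factor of order $n\log d$.

*Proof.* We use three preliminary observations.

* For every $g$, the tensor $g-\Pi g$ has rank $O(n^{d-2})=o(N/n)$. Indeed, it is $|v|^2$ times a form of degree $d-2$. So it is a sum of at most $n^{d-2}$ products of $d$ linear forms, and each product has rank at most $2^{d-1}$ by polarization.
* On forms of fixed degree, $\|\cdot\|_r\le C\|\cdot\|_2$ with $C$ independent of $n$. This is hypercontractivity; see [ERV, §3.2].
* We have $\|f\|_r\to\gamma_r$ in probability. Each $f(v)$ is standard Gaussian, and the correlation $\langle v,w\rangle^d$ tends to zero for typical pairs, so the variance of $\|f\|_r^r$ tends to zero. This settles the case $\varepsilon>\gamma_r$.

*Lower bound.* Let $f'$ be an independent copy of $f$. Then $(f+if')/\sqrt2$ is a complex Gaussian tensor. Its squared correlation with a real tensor is at least half that of $f$. Theorem 3.2 thus gives, for all $k$ simultaneously,
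$$\mathcal E_k(f)\le(2+o(1))\,ku_dn.\tag{10}$$
Let $g$ have rank at most $xN/(u_dn)$, with $x$ fixed. Apply (10) to $\Pi g$, and use (4) and $\lambda_0\sim1/N$. Uniformly in $g$,
$$|\langle f,g\rangle_{L_2}|\le(\sqrt{2x}+o(1))\,\|g\|_2.\tag{11}$$
Hence $\|f-g\|_2^2\ge1-2x-o(1)$, which is the claim for $r=2$.

For general $r$, put $\psi(t)=\operatorname{sign}(t)|t/\gamma_r|^{r-1}$ and $\chi=\psi(f)-\gamma_rf$. The function $\psi(t)-\gamma_rt$ has no Hermite component of degree below three. Therefore $|\mathbb E\chi(v)\chi(w)|\le C|\langle v,w\rangle|^{3d}$. By Schur's test, the covariance operator of $\chi$ on $L_2$ has norm $O(n^{-3d/2})$. So the projection of $\chi$ on $P_{n,d}$ has expected squared norm $O(Nn^{-3d/2})=o(1)$.

Suppose $\|f-g\|_r\le\varepsilon$. Then $\|g\|_2\le1+\varepsilon+o(1)$. Since $\|\psi(f)\|_{r/(r-1)}\to1$, Hölder's inequality and (11) give
$$\varepsilon+o(1)\ge\langle f-g,\psi(f)\rangle_{L_2}\ge\gamma_r\big(1-\sqrt{2x}\,(1+\varepsilon)\big)-o(1).$$
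This is the stated lower bound.

*Upper bound.* We apply Maurey's empirical method, as in [ERV, §4], to the measure of Theorem 4.1. Fix $x>0$ and let $k=\lceil xN/(un)\rceil$. Given $f$, sample $y_1,\dots,y_k$ independently from $\bar\mu$. Expectations below refer to this sample. For $0<\theta\le1$ set
$$g=\frac{\theta N}{k\sqrt{un}}\sum_i\Pi y_i,\qquad E=\frac N{k\sqrt{un}}\sum_i\Pi(y_i-\bar h).$$
The rank of $g$ is at most $k+o(N/n)$. By Theorem 4.1, (4) and hypercontractivity,
$$f-g=(1-\theta)\Pi f-\theta E+o(1)\quad\text{in }L_r.$$

The tensor $E$ is centered, and $\mathbb E\|E\|_2^2\le\lambda_0N^2/(kun)=1/x+o(1)$. With $\theta=x/(1+x)$, some sample therefore has $\|f-g\|_2^2\le1/(1+x)+o(1)$. Letting $u\uparrow u_d$ proves the claim for $r=2$.

For general $r$, take $\theta=1$ and put $p=\frac Nk\sum_i(\Pi y_i)^2$, a form of degree $2d$. Symmetrization and Khintchine's inequality give
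$$(\mathbb E\|E\|_r^r)^{1/r}\le2\sqrt{r/x}\,\big(\mathbb E\|p\|_{r/2}^{r/2}\big)^{1/r}.$$

Each function $N(\Pi y_i)^2$ is zonal. It has mean $1+o(1)$ and, by hypercontractivity, bounded $L_2$-norm. The normalized Gegenbauer polynomials of positive degree are at most $\rho+O(n^{-1/2})$ in absolute value at $\rho$. So two of these functions have covariance $O(\rho+n^{-1/2})$ on the sphere.

Since $\iint\rho\,d\bar\mu\,d\bar\mu=o(1)$ and $k\to\infty$, it follows that $\mathbb E\|p-1\|_2^2=o(1)$. The norm $\|p\|_2$ is bounded, so hypercontractivity gives $\mathbb E\|p\|_{r/2}^{r/2}=1+o(1)$. Some sample thus has $\|f-g\|_r\le2\sqrt{r/x}+o(1)$. Any $x>4r/\varepsilon^2$ suffices, and we let $u\uparrow u_d$. ∎

We have not been able to remove the factor $2$ in (10). It enters because a polynomial of low degree along all real rank-one directions also has low degree along all complex ones.

**Open Problem 5.2.** Does a real Gaussian tensor satisfy $\mathcal E_k(f)\le(1+o(1))ku_dn$ for all $k$?
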